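\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,times}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage{caption,subcaption}
\usepackage{tcolorbox}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\setcover}{\textsc{Set Cover}\xspace}
\newcommand{\psc}{\textsc{Partial-SC}\xspace}
\newcommand{\lc}{\textsc{Label Cover}\xspace}

\title{On Approximating Partial Set Cover\\ via an Arbitrary Set Cover Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

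\begin{document}
\maketitle

\begin{abstract}
  Partial Set Cover (\psc) asks for a cheapest subcollection of a
  weighted set system that covers at least $k$ elements. Chekuri,
  Quanrud and Zhang, improving on Inamdar and Varadarajan, gave an
  $\frac{e}{e-1}(\beta+1)$-approximation for \psc on every
  deletion-closed family on which \setcover has a
  $\beta$-approximation \emph{relative to its natural LP}.

  We remove the hypothesis about the LP. From any
  $\beta$-approximation algorithm for \setcover on a family closed
  under deleting elements, we obtain a randomized algorithm for \psc
  on that family with ratio
  \[
    \beta + 2\ln(\beta+1) + \ln\ln(2f) + 5,
  \]
  where $f$ is the maximum frequency of an element. Thus on every such
  family the approximation ratios of the two problems differ by at
  most an additive term that is doubly logarithmic in the size of the
  set system. We also show that the loss must grow with the size.
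  Under the randomized Exponential Time Hypothesis there is a family,
  closed under deleting elements, on which \setcover has a
  $3$-approximation and \psc has no
  $o(\sqrt{\log\log m})$-approximation, where $m$ is the number of
  sets.
\end{abstract}

\section{Introduction}
\label{sec:intro}
An instance of \setcover has a universe $\cU$ of $n$ elements and a
collection $\cS=(S_1,\ldots,S_m)$ of subsets of $\cU$ with weights
$w_1,\ldots,w_m\ge 0$. A solution is a subcollection whose union is
$\cU$, and its weight is to be minimized. The greedy algorithm has
ratio $1+\ln n$, and the leading constant is optimal unless $P=NP$
\cite{Feige,DS}. Structured families of set systems often allow much
better ratios, and these come from a variety of methods. Some methods,
such as quasi-uniform sampling \cite{CGKS}, round the natural LP
relaxation. Others, such as local search \cite{MuR} and dynamic
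programming over separators \cite{MRR}, are analyzed against the
integer optimum and can achieve ratios below the integrality gap of
the LP.

\paragraph{Partial Set Cover (\psc):} Here we are also given a target
$k$, and a solution has to cover only $k$ elements of its choice. The
remaining elements are called outliers. The general bounds for
\setcover carry over. Greedy has ratio $1+\ln\max_i|S_i|$
\cite{Wolsey}, and ratio $f$ is achievable when every element lies in
at most $f$ sets \cite{GKS}. Bounds for a structured family do not
carry over automatically, since the algorithm now has to choose the
outliers. One can try to adapt each \setcover algorithm separately;
see \cite{GKS} for examples, and \cite{KSSU} for recent work in the
parameterized setting. A general reduction is preferable.

\paragraph{Reductions to \setcover:} Inamdar and Varadarajan \cite{IV}
found such a reduction for LP-based algorithms. Suppose that every
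subset of the elements can be covered efficiently at cost at most
$\beta$ times the value of its \setcover LP. They showed that \psc
then has a $2(\beta+1)$-approximation. Chekuri, Quanrud and Zhang
\cite{CQZ} (see also \cite{CIQVZ}) improved the ratio to
$\frac{e}{e-1}(\beta+1)$ for deletion-closed families.\footnote{The
  statement in \cite{CQZ} has the factor $1-1/e$, a misprint for its
  reciprocal; the proof there gives $e/(e-1)$.} Bajpai, Chekuri and
Kulkarni \cite{BCK} recently extended this bound, up to a factor
$1+\eps$, to any fixed number of covering constraints. In each of
these results $\beta$ is measured against the LP. A different
reduction, due to K\"onemann, Parekh and Segev \cite{KPS} and studied
further by Mestre \cite{Mestre}, loses a factor $4/3+\eps$. It needs a
Lagrangian multiplier preserving algorithm for the prize-collecting
problem, so the subroutine must itself be able to choose outliers.

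\paragraph{Element sampling:} A small collection of sets that covers a
random sample of the elements covers most of the universe. This is
Occam's razor in learning theory \cite{BEHW}, and Kearns and Li
\cite{KL} used it to tolerate a low rate of malicious errors. Under
the name element sampling it is a standard tool for \setcover in the
streaming model \cite{DIMV}, and Lin and Zheng \cite{LZ} recently used
it in a reduction between parameterized versions of \setcover.

\subsection{Motivation and contributions}
We ask whether the theorem of \cite{CQZ} needs the LP. Suppose all we
know is that some algorithm approximates \setcover within $\beta$ on a
family. What follows for \psc on that family? We are not aware of an
earlier answer that goes beyond the general bounds above. We prove an
upper bound and a lower bound. Throughout, $f$ denotes the maximum
frequency of an element, or $2$ if that is larger.

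\begin{itemize}
\item Any $\beta$-approximation for \setcover on a family closed under
  deleting elements yields a randomized
  $(\beta+2\ln(\beta+1)+\ln\ln(2f)+5)$-approximation for \psc on the
  family (Theorem~\ref{thm:main}). The target $k$ is met in full, and
  the result allows weights on the sets and profits on the
  elements. The reduction never changes a weight or deletes a set, so
  for unweighted \psc an unweighted \setcover algorithm suffices.
\item The dependence on $f$ cannot be removed. Under the randomized
  Exponential Time Hypothesis there is a family, closed under deleting
  elements, on which \setcover has a $3$-approximation and \psc cannot
  be approximated within $c\sqrt{\log\log m}$ for some constant $c>0$
  (Theorem~\ref{thm:lower}). Since $f\le m$, the term $\ln\ln(2f)$ is
  optimal up to squaring.
\end{itemize}

For example, a constant ratio for \setcover gives ratio
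$\ln\ln(2f)+O(1)$ for \psc, however large the integrality gap. When
$\beta=\omega(\log\log (2f))$ our ratio is $(1+o(1))\beta$, which is
smaller than that of \cite{CQZ} and holds under a weaker
hypothesis. When $\beta$ is a constant measured against the LP and $f$
is unbounded, the bound of \cite{CQZ} is the better one, and one can
run both algorithms.

The reductions of \cite{IV,CQZ} solve the LP for \psc and give all
highly covered elements to the \setcover algorithm. This fails in our
setting, because those elements may have no cheap integral cover. We
make two changes. First, among the LP solutions within the budget we
take the one whose coverage values have the largest total variance.
This variance bounds the number of highly covered elements that an
optimum solution misses. It also bounds from below the coverage that
we gain by scaling up the LP solution. Second, we give the \setcover
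algorithm only a random sample of the highly covered elements. The
sample is sparse enough that its outliers can be covered one at a
time. The cover that comes back misses too many elements by a factor
$O(\beta^2\log f)$, and rounding the scaled LP solution repairs this at
a cost that is only logarithmic in that factor.

\section{Background}
\label{sec:prelim}
We write $\cU=[n]$ and identify a subcollection of $\cS$ with its
index set $R\subseteq[m]$. Let $\cov(R)=\bigcup_{i\in R}S_i$ and
$w(R)=\sum_{i\in R}w_i$. We allow each element $j$ to have a profit
$p_j\ge0$, and $R$ is feasible for \psc if $p(\cov(R))\ge k$. The usual
problem has $p_j=1$ for all $j$. All input numbers are rational, and
$\opt$ denotes the optimum value.

The restriction of $(\cU,\cS)$ to $X\subseteq\cU$ has universe $X$ and
the $m$ sets $S_i\cap X$, with unchanged weights. In other words, we
delete rows of the element--set incidence matrix and keep all
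columns. A family is \emph{closed under deleting elements} if it
contains all restrictions of its members. The deletion-closed families
of \cite{CQZ} have this property and are also closed under deleting
sets.

Let $\beta\ge1$ be a given rational number. A \emph{$\beta$-oracle} for
$(\cU,\cS)$ receives a coverable set $X\subseteq\cU$ and returns a
cover of $X$ whose weight is at most $\beta$ times that of the
cheapest \emph{integral} cover of $X$. A $\beta$-approximation
algorithm for a family closed under deleting elements provides a
$\beta$-oracle for every member of the family.

Fig~\ref{fig:lp} shows the natural relaxation of \psc, in which $x_i$
is the extent to which $S_i$ is chosen and $z_j$ is the extent to
which $j$ is covered. We use the variant in Fig~\ref{fig:qp}, where the
weight is limited by a budget $B$ and the objective rewards fractional
values of $z$. It maximizes a concave quadratic function over a
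polytope, so an exact rational optimum can be found in polynomial time
\cite{KTK}.

\begin{figure}[htb]
  \begin{subfigure}[t]{0.49\linewidth}
    \centering
    \begin{tcolorbox}[width=3in]
      (PSC-LP)
      \begin{align*}
        \min \sum_i w_ix_i & \\
        \sum_{i:j\in S_i}x_i &\ge z_j \quad j\in\cU\\
        \sum_j p_jz_j &\ge k\\
        x_i,z_j&\in[0,1]
      \end{align*}
    \end{tcolorbox}
    \caption{The natural relaxation.}
    \label{fig:lp}
  \end{subfigure}
  \begin{subfigure}[t]{0.49\linewidth}
    \centering
    \begin{tcolorbox}[width=3in]
      (PSC-QP)
      \begin{gather*}
        \max \sum_j p_jz_j(1-z_j)\\
        (x,z)\text{ is feasible for (PSC-LP)}\\
        \sum_i w_ix_i\le B\\
        x_i=0\quad\text{if } w_i>B
      \end{gather*}
    \end{tcolorbox}
    \caption{Maximum variance within budget $B$.}
    \label{fig:qp}
  \end{subfigure}
  \caption{Two programs for \psc.}
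\end{figure}

\paragraph{Pipage rounding:} The following lemma is the rounding
method of Ageev and Sviridenko \cite{AS} for coverage functions. We
include the short proof of the form that we need.

\begin{lemma}[\cite{AS}]
  \label{lem:pipage}
  Suppose all weights are positive. Let $x\ge0$ be a rational vector
  with $x_i=0$ whenever $w_i>B$. For any non-negative profits $p$, one
  can find in polynomial time a subcollection $T$ with
  \[
    w(T)\le\sum_i w_ix_i+B
    \quad\text{and}\quad
    p(\cov(T))\ge\sum_j p_j\Bigl(1-\exp\bigl(-\textstyle\sum_{i:j\in S_i}x_i\bigr)\Bigr).
  \]
\end{lemma}
\begin{proof}
  Let $F(x')=\sum_jp_j(1-\prod_{i:j\in S_i}(1-x'_i))$, and start with
  $x'_i=\min\{1,x_i\}$. Since $1-x'_i\le\exp(-x_i)$, the value $F(x')$
  is at least the claimed coverage. If two coordinates $x'_a,x'_b$ are
  fractional, consider the line on which they become $x'_a+t/w_a$ and
  $x'_b-t/w_b$. Along this line the weight is constant, and $F$ is a
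  quadratic in $t$ whose $t^2$ coefficient is non-negative. So we can
  move, without decreasing $F$, to a point where one of the two
  coordinates is integral. Repeat until at most one coordinate is
  fractional, and round that coordinate up. This adds at most $B$ to
  the weight and does not decrease $F$. At an integral point, $F$ is
  the covered profit.
\end{proof}

\paragraph{A maximal inequality:} We use Ville's inequality. If
$\Phi_0=1,\Phi_1,\ldots,\Phi_h$ is a non-negative supermartingale,
then $\Pr[\max_j\Phi_j\ge t]\le1/t$ for every $t>0$.

\subsection{Label Cover and the Exponential Time Hypothesis}
This material is used only in Section~\ref{sec:lower}. An instance of
\lc consists of a bipartite graph $(V_0,V_1,E)$, an alphabet $\Sigma$
with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge
$e$. A labeling $\sigma:V_0\cup V_1\to\Sigma$ satisfies the edge
$e=(a,b)$, where $a\in V_0$ and $b\in V_1$, if
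$\pi_e(\sigma(a))=\sigma(b)$. The \emph{value} of the instance is the
largest fraction of edges that a labeling can satisfy. The instance is
\emph{biregular} if vertices on the same side have equal degrees.

\begin{theorem}[Moshkovitz and Raz \cite{MoR}; see also {\cite[Theorem 3.2]{CKL}}]
  \label{thm:mr}
  There is a constant $c_0>0$ such that, for $\eps\ge\nu^{-c_0}$, a
  3-CNF formula of size $\nu$ can be transformed into a biregular \lc
  instance with $|E|\le\nu^{1+o(1)}\poly(1/\eps)$ and
  $\log|\Sigma|\le\poly(1/\eps)$, in time polynomial in $\nu$, $|E|$
  and $|\Sigma|$. The value is $1$ if the formula is satisfiable, and
  at most $\eps$ otherwise.
\end{theorem}

The randomized Exponential Time Hypothesis (ETH) says that, for some
$c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$
variables in time $O(2^{cn})$. By the sparsification lemma \cite{IPZ},
it rules out time $2^{O(\nu^{0.8})}$ on formulas of size $\nu$.

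\section{Approximating \psc with an arbitrary oracle}
\label{sec:psc}
Fix a feasible instance of \psc and a $\beta$-oracle for its set
system. We first take all sets of weight zero, delete the elements
they cover, and lower $k$ accordingly. We also delete the elements
that have no profit or lie in no set. If now $k\le0$ we are done. So we
may assume that all weights and profits are positive and that
$\opt>0$. For an element $j$ let
\[
  y_j=\min\{w_i : j\in S_i\}
\]
be the cost of covering $j$ alone.

Let $K=4\beta(\beta+2)\ln(2f)$, and note that $K>16$. Choose rational
numbers $\theta$, $\tau$ and $s$ with
\[
  \sqrt K\le\theta\le1.01\sqrt K,\qquad
  \tau=\frac{\theta}{\theta+1},\qquad
  0\le s-\frac2\tau\ln\frac1{1-\tau}\le0.01 .
\]
Suppose we have guessed a budget $B\ge\opt$. One \emph{trial} of the
algorithm consists of the following steps.

\begin{enumerate}
\item Compute an optimum solution $(x,z)$ of (PSC-QP), and let
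  $\Delta=\sum_jp_jz_j(1-z_j)$ be its value. Let
  $H=\{j: z_j\ge\tau\}$ be the highly covered elements, and let
  $D=\Delta/\tau^2$.
\item If $D=0$, let $X=H$. Otherwise let $\lambda=B/(2\beta D)$, and
  put each $j\in H$ into $X$ independently with probability
  $q_j=\min\{1,\lambda p_j/y_j\}$.
\item Call the oracle on $X$, and let $R$ be the cover it returns.
\item Set the profits of the elements of $\cov(R)$ to zero, and apply
  Lemma~\ref{lem:pipage} to the vector $sx$ to obtain $T$. Output
  $R\cup T$.
\end{enumerate}

Fix an optimum solution $O$. We first show that $O$ covers all of $H$
except for profit $D$. The calculation is the classical one that
relates a distribution of maximum variance to the smallest enclosing
ball.

\begin{lemma}
  \label{lem:center}
  $p(H\setminus\cov(O))\le D$.
\end{lemma}
\begin{proof}
  Let $o\in\{0,1\}^n$ be the indicator vector of $\cov(O)$. Since
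  $w(O)\le B$, the pair $(\one_O,o)$ is feasible for (PSC-QP). The
  feasible region is convex and $(x,z)$ is optimal, so the derivative
  of the objective in the direction of this pair is not positive:
  \[
    \sum_jp_j(1-2z_j)(o_j-z_j)\le0 .
  \]
  As $o_j^2=o_j$, we have
  $(o_j-z_j)^2=(1-2z_j)(o_j-z_j)+z_j(1-z_j)$. Hence
  $\sum_jp_j(o_j-z_j)^2\le\Delta$. Every $j\in H\setminus\cov(O)$
  contributes at least $p_j\tau^2$ to this sum.
\end{proof}

\begin{remark}
  The lemma can fail for an optimum solution of (PSC-LP). Take a
  \setcover instance on $k$ elements with a large integrality gap. Add
  $k$ new elements and one set that contains exactly them, with weight
  slightly above the LP value. Then (PSC-LP) can put $z_j=1$ on all
  the old elements and $z_j=0$ on the new ones, so that $\Delta=0$,
  while the optimum solution covers none of the old elements.
\end{remark}

The next lemma shows that every cheap cover of the sample covers most
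of $H$, so it does not matter which cover the oracle returns. A direct
union bound over covers is not enough, because a cheap cover may
consist of very many light sets. We instead describe a cover by the
choices it makes at sampled elements, as in sample compression
\cite{LW}, and we expose the sample in sorted order, as in the sampling
lemma of Karger, Klein and Tarjan \cite{KKT}.

\begin{lemma}
  \label{lem:sample}
  Suppose $D>0$. With probability at least $3/4$, every
  $R\subseteq[m]$ that covers $X$ satisfies
  \[
    \lambda\, p(H\setminus\cov(R))\le 2\ln(2f)\,\bigl(w(R)+B\bigr).
  \]
\end{lemma}
\begin{proof}
  Renumber the elements so that $H=\{1,\ldots,h\}$ and
  $y_1\ge\cdots\ge y_h$; within this proof let $y_{h+1}=0$. Each
  element of $H$ lies in a set $S_i$ with $x_i>0$, so $y_1\le B$.

  We scan $H$ in this order and maintain a multiset of \emph{states}
  $(A,a)$, where $A\subseteq[m]$ and $a\ge0$. Initially the only state
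  is $(\emptyset,0)$. In step $j$ we learn whether $j\in X$ and update
  each state $(A,a)$ as follows.
  \begin{itemize}
  \item If $j\in\cov(A)$, the state is unchanged.
  \item If $j\notin\cov(A)$ and $j\in X$, it is replaced by the at most
    $f$ states $(A\cup\{i\},a)$ with $j\in S_i$.
  \item If $j\notin\cov(A)$ and $j\notin X$, it is replaced by
    $(A,a+q_j)$.
  \end{itemize}
  Let $\Phi_j$ be the sum of $(2f)^{-|A|}\exp(a/2)$ over all states
  after step $j$. Condition on the first $j-1$ steps, and write
  $q=q_j$. The contribution of a state with $j\notin\cov(A)$ is
  multiplied in expectation by at most
  \[
    \frac q2+(1-q)\exp(q/2)\le\frac q2+\frac{1-q}{1-q/2}\le1,
  \]
  where the last step uses $1-q\le(1-q/2)^2$. So $(\Phi_j)$ is a
  non-negative supermartingale with $\Phi_0=1$. With probability at
  least $3/4$ we have $\Phi_j<4$ for all $j$. Assume that this event
  occurs.

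  Let $R$ be any cover of $X$. Follow a sequence of states $(A_j,a_j)$,
  $j=0,\ldots,h$, that adds a member of $R$ whenever it has to add a
  set. This is possible because sets are added only for elements of
  $X$. Thus $A_j\subseteq R$ for all $j$. An element
  $l\in H\setminus\cov(R)$ is neither in $\cov(A_{l-1})$ nor in $X$, so
  step $l$ adds $q_l$ to the second component. Moreover $q_l<1$ since
  $l\notin X$, and hence $q_l=\lambda p_l/y_l$. From
  $(2f)^{-|A_j|}\exp(a_j/2)\le\Phi_j<4\le2f$ we obtain
  \begin{equation}
    \label{eq:prefix}
    \sum_{l\le j,\ l\notin\cov(R)}\frac{\lambda p_l}{y_l}
    \;\le\; a_j\;\le\;2\ln(2f)\,(|A_j|+1)
    \qquad(1\le j\le h).
  \end{equation}
  Multiply \eqref{eq:prefix} by $y_j-y_{j+1}\ge0$ and sum over $j$. The
  left side becomes $\lambda\,p(H\setminus\cov(R))$. The right side
  becomes $2\ln(2f)(\sum_{l\in J}y_l+y_1)$, where $J$ is the set of
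  steps in which our sequence added a set. The set added in step $l$
  contains $l$, so its weight is at least $y_l$. Different steps add
  different members of $R$. Therefore $\sum_{l\in J}y_l\le w(R)$.
\end{proof}

\begin{lemma}
  \label{lem:oracle}
  With probability at least $1/4$, the cover $R$ in Step 3 satisfies
  \[
    w(R)\le\beta\,\opt+B\quad\text{and}\quad p(H\setminus\cov(R))\le KD .
  \]
\end{lemma}
\begin{proof}
  Let $Q=H\setminus\cov(O)$, so that $p(Q)\le D$ by
  Lemma~\ref{lem:center}. If $D=0$ then $O$ covers $X=H$, and both
  claims hold. Otherwise
  \[
    \E\Bigl[\sum_{j\in X\cap Q}y_j\Bigr]\le\lambda\,p(Q)\le\frac B{2\beta}.
  \]
  By Markov's inequality the sum exceeds $B/\beta$ with probability at
  most $1/2$. So with probability at least $1/4$ the sum is at most
  $B/\beta$ and the conclusion of Lemma~\ref{lem:sample} holds. In that
  case, adding to $O$ a cheapest set for each element of $X\cap Q$
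  gives a cover of $X$ of weight at most $\opt+B/\beta$. Hence
  $w(R)\le\beta\,\opt+B\le(\beta+1)B$, and Lemma~\ref{lem:sample} gives
  \[
    p(H\setminus\cov(R))\le\frac{2\ln(2f)(\beta+2)B}{\lambda}=KD. \qedhere
  \]
\end{proof}

It remains to show that Step 4 makes up for the factor $K$.

\begin{lemma}
  \label{lem:complete}
  We have $w(T)\le(s+1)B$. If $p(H\setminus\cov(R))\le KD$, then
  $p(\cov(R\cup T))\ge k$.
\end{lemma}
\begin{proof}
  The bound on $w(T)$ follows from Lemma~\ref{lem:pipage} and
  $\sum_iw_ix_i\le B$. By the same lemma and the constraints
  $\sum_{i:j\in S_i}x_i\ge z_j$, the profit left uncovered by $R\cup T$
  is at most $\sum_{j\notin\cov(R)}p_j\exp(-sz_j)$.

  The function $t\mapsto st+2\ln(1-t)$ is concave, and it is
  non-negative at $t=0$ and at $t=\tau$. Thus $\exp(-st)\le(1-t)^2$ for
  $0\le t\le\tau$. So the elements outside $H$ contribute at most
  $\sum_jp_j(1-z_j)^2$ to the sum. The elements of $H\setminus\cov(R)$
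  contribute at most
  \[
    KD\exp(-s\tau)\le K\Delta\,\frac{(1-\tau)^2}{\tau^2}
    =\frac{K\Delta}{\theta^2}\le\Delta .
  \]
  The uncovered profit is therefore at most
  \[
    \sum_jp_j(1-z_j)^2+\sum_jp_jz_j(1-z_j)=\sum_jp_j(1-z_j)\le p(\cU)-k. \qedhere
  \]
\end{proof}

\begin{theorem}
  \label{thm:main}
  There is a randomized polynomial-time algorithm that, given a
  feasible instance of \psc and a $\beta$-oracle for its set system,
  outputs a feasible solution. With probability at least $1-2^{-n}$ the
  weight of the solution is at most
  \[
    \bigl(\beta+2\ln(\beta+1)+\ln\ln(2f)+5\bigr)\,\opt .
  \]
\end{theorem}
\begin{proof}
  We first bound $s$. We have
  \[
    \frac2\tau\ln\frac1{1-\tau}
    =2\ln\theta+2\ln\Bigl(1+\frac1\theta\Bigr)+\frac{2\ln(1+\theta)}{\theta}.
  \]
  The last two terms decrease with $\theta$, and their sum is less than
  $1.26$ at $\theta=4$. Since $\theta>4$ and
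  $2\ln\theta\le\ln K+0.02$, we get $s\le\ln K+1.29$. Using
  $K\le4(\beta+1)^2\ln(2f)$,
  \begin{equation}
    \label{eq:s}
    s\le2\ln(\beta+1)+\ln\ln(2f)+2.7 .
  \end{equation}

  Let $\eta=0.3/(s+2)$. We try each budget $B=w_i(1+t\eta)$, with
  $i\in[m]$ and $t\in\{0,1,\ldots,\lceil m/\eta\rceil\}$, for which
  (PSC-QP) is feasible. For each such budget we run $3n$ independent
  trials, where $n$ is the number of elements in the original input. We
  return the cheapest feasible output, or all the sets if no output is
  feasible.

  If $W$ is the largest weight in $O$, then $W\le\opt\le mW$. So one of
  the budgets satisfies $\opt\le B\le(1+\eta)\opt$. By
  Lemmas~\ref{lem:oracle} and~\ref{lem:complete}, a trial with this
  budget has probability at least $1/4$ of producing a feasible
  solution of weight at most
  \[
    \beta\,\opt+(s+2)B\le(\beta+s+2.3)\,\opt .
  \]
  All $3n$ trials fail with probability at most $(3/4)^{3n}\le2^{-n}$.
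  The theorem now follows from \eqref{eq:s}.
\end{proof}

If the oracle is randomized and meets its guarantee with constant
probability, we only have to multiply the number of trials by a
constant. Since Greedy is a $(1+\ln n)$-oracle, we may also assume that
$\beta=O(\log n)$. This gives the following.

\begin{corollary}
  Let $\cF$ be a family of weighted set systems closed under deleting
  elements. Suppose \setcover on $\cF$ has a polynomial-time
  $\beta(n,m)$-approximation, where $\beta$ is efficiently computable
  and non-decreasing in $n$. Then \psc on $\cF$ has a randomized
  polynomial-time approximation with ratio
  $\beta(n,m)+O(\log\log(n+m))$.
\end{corollary}

\section{A family on which \psc is harder than \setcover}
\label{sec:lower}
When $\beta$ is measured against the LP, closure under deleting
elements already gives ratio $O(\beta)$ for \psc \cite{IV}. We show
that no function of $\beta$ alone is possible for arbitrary
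algorithms. The result concerns all polynomial-time algorithms for
\psc, whether or not they use the \setcover algorithm as a black
box. Logarithms written $\log$ are to base $2$.

\begin{theorem}
  \label{thm:lower}
  There are a constant $c>0$ and a family $\cF$ of weighted set
  systems, closed under deleting elements, with the following
  properties.
  \begin{enumerate}
  \item[(i)] \setcover on $\cF$ has a deterministic polynomial-time
    $3$-approximation.
  \item[(ii)] Unless the randomized ETH fails, no randomized
    polynomial-time algorithm approximates \psc on $\cF$, with unit
    profits, within $c\sqrt{\log\log m}$ for all large $m$.
  \end{enumerate}
\end{theorem}

We start from the reduction of Lund and Yannakakis \cite{LY}. We apply
it after grouping the vertices of a \lc instance into large blocks, a
common step in parameterized inapproximability (see
e.g.~\cite{CCK}). In that reduction two consistent labels cover a
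gadget completely. In ours they leave a small \emph{hole} that depends
on the labels. A partial cover can ignore the holes, so \psc stays
hard. In \setcover, however, the elements to be covered are given. If
they largely avoid the hole of a label, that label stands out and can
be put on a short list. Otherwise the hole has to be covered as
well. We add \emph{patch} sets whose capacity grows so quickly with
their weight that, in this second case, a patch of comparable weight
can replace the label.

\subsection{The construction}
Fix an integer $g\ge2$ and a biregular \lc instance with $N\ge1$
edges. Let $r=\lfloor N^{1/3}\rfloor$, and assume that
$|V_0|,|V_1|\ge r$. Define
\[
  \delta=\frac{4^{-g}}8,\qquad
  \Lambda=\frac4{\delta^2},\qquad
  \kappa_t=\Lambda^{t-g}\ \ (0\le t\le g),\qquad
  \zeta=\kappa_0,\qquad
  \xi=\frac{\zeta^2}2,
\]
and let $M=4g\cdot9^{4g}\,\xi^{-2}\lceil\log(100N|\Sigma|)\rceil$. Then
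\begin{equation}
  \label{eq:M}
  g^3\log|\Sigma|\le M\le2^{O(g^2)}\log(N|\Sigma|).
\end{equation}

\paragraph{Blocks and messages:} Split each of $V_0$ and $V_1$ into $r$
\emph{blocks} whose sizes differ by at most one. By biregularity each
block meets at most $2N/r$ edges, and so it has at most $2N/r$
vertices. A \emph{link} $uv$ is a pair of blocks $u\subseteq V_0$,
$v\subseteq V_1$ such that the set $E_{uv}$ of edges between them is
non-empty. The \emph{messages} of the link are the members of
$\Gamma_{uv}=\Sigma^{E_{uv}}$. A labeling $\sigma$ of $u$ sends the
message $(\pi_e(\sigma(a)))_{e=(a,b)\in E_{uv}}$ on this link. A
labeling $\sigma$ of $v$ sends $(\sigma(b))_{e=(a,b)\in E_{uv}}$. The
two messages are equal exactly when all edges of $E_{uv}$ are
satisfied.

\paragraph{Elements:} Each link has a \emph{gadget} $\cU_{uv}$ of
$M|E_{uv}|$ elements, and $\cU$ is the disjoint union of the
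gadgets. Each $j\in\cU_{uv}$ carries a vector
$\omega_j\in\{0,1,*\}^{\Gamma_{uv}}$. When the link is clear from the
context, $\mu$ denotes the uniform probability measure on
$\cU_{uv}$. Let $P$ be the product distribution on
$\{0,1,*\}^{\Gamma_{uv}}$ in which each coordinate is $*$ with
probability $\delta$, and is $0$ or $1$ with probability $(1-\delta)/2$
each. The gadget is \emph{good} if
\begin{equation}
  \label{eq:good}
  \bigl|\E_{j\sim\mu}[\phi(\omega_j)]-\E_{\omega\sim P}[\phi(\omega)]\bigr|\le\xi
\end{equation}
for every function $\phi$ with values in $[-1,1]$ that depends on at
most $4g$ coordinates.

\begin{lemma}
  \label{lem:good}
  If the vectors $\omega_j$ are drawn independently from $P$, then all
  gadgets are good with probability at least $0.99$.
\end{lemma}
\begin{proof}
  A gadget is good if, for every $4g$-tuple of coordinates, each of the
  $3^{4g}$ patterns of values has frequency within $\xi3^{-4g}$ of its
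  probability. There are at most $(3|\Sigma|)^{4g|E_{uv}|}$ such
  conditions. By Hoeffding's inequality each fails with probability at
  most
  $2\exp(-2M|E_{uv}|\xi^29^{-4g})\le2(100N|\Sigma|)^{-8g|E_{uv}|}$. So a
  gadget fails to be good with probability at most $1/(100N)$. There
  are at most $N$ gadgets.
\end{proof}

\paragraph{Sets:} A \emph{piece} of a link is a pair $(b,\gamma)$ with
side $b\in\{0,1\}$ and message $\gamma\in\Gamma_{uv}$. It covers the
elements $j\in\cU_{uv}$ with $\omega_j(\gamma)=b$. For a collection $C$
of pieces, $\cov(C)$ is the set of elements they cover. The \emph{hole}
of $\gamma$ is $Y_\gamma=\{j\in\cU_{uv}:\omega_j(\gamma)=*\}$.

For a block $u\subseteq V_b$, let $\cU_u$ be the union of the gadgets
of the links at $u$. The block has two kinds of sets.
\begin{itemize}
\item For each labeling $\sigma$ of $u$ there is a \emph{label set} of
  weight $1$. On each link at $u$ it supplies the piece $(b,\gamma)$,
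  where $\gamma$ is the message that $\sigma$ sends on that link. The
  set consists of the elements covered by these pieces.
\item For each $t\in\{1,\ldots,g\}$, each subset of $\cU_u$ that has
  measure at most $\kappa_t$ in every gadget is a \emph{patch} of
  weight $t$.
\end{itemize}
Since $\Lambda^a+\Lambda^{a'}\le\Lambda^{a+a'}$ for $a,a'\ge1$, the
following holds for every block and every $1\le t\le g$:
\begin{equation}
  \label{eq:patch}
  \text{patches of the block of total weight at most $t$ cover measure
    at most $\kappa_t$ in each gadget.}
\end{equation}

As $\kappa_g=1$, every subset of $\cU_u$ is a patch of weight $g$. Some
block meets at least $N/r$ edges. Together with \eqref{eq:M} this gives
\begin{equation}
  \label{eq:m}
  2^{MN/r}\le m\le2r\bigl(|\Sigma|^{2N/r}+g\,2^{2MN/r}\bigr)=2^{O(MN/r)} .
\end{equation}

The family $\cF$ consists of all set systems built in this way from
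good gadgets, and all their restrictions. A member of $\cF$ is
presented together with $g$, the \lc instance, the blocks and the
gadgets, in the same way that a geometric set system is presented with
its coordinates. These data and the incidence matrix have size
$2^{O(MN/r)}$, which is polynomial in $m$ by \eqref{eq:m}.

\subsection{A $3$-approximation for \setcover}
Let $X\subseteq\cU$ be the set of elements to be covered. Fix a link
$uv$, and let $Z=X\cap\cU_{uv}$. For a collection $C$ of pieces let
$\rho(C)=\mu(Z\setminus\cov(C))$. We call a message $\gamma$
\emph{marked} if there is a collection $C$ of at most $2g-1$ pieces,
none of which has message $\gamma$, such that
\begin{equation}
  \label{eq:marked}
  \mu\bigl((Z\setminus\cov(C))\cap Y_\gamma\bigr)<\delta\rho(C)-\zeta .
\end{equation}
The next lemma is analogous to the standard bound on the number of
coordinates with large low-degree influence, as used in \cite{KKMO}.

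\begin{lemma}
  \label{lem:list}
  Each link has at most $4g/\zeta^2=2^{O(g^2)}$ marked messages.
\end{lemma}
\begin{proof}
  Suppose there are $\ell\ge1$ marked messages. For each of them fix a
  collection $C_\gamma$ that satisfies \eqref{eq:marked}, and define
  \[
    \chi_\gamma(\omega)=\bigl(\delta-\one[\omega(\gamma)=*]\bigr)
    \prod_{(b,\gamma')\in C_\gamma}\one[\omega(\gamma')\ne b].
  \]
  This function has values in $[-1,1]$. It depends only on the set
  $I_\gamma$ that consists of $\gamma$ and the messages of $C_\gamma$,
  and $|I_\gamma|\le2g$. Inequality \eqref{eq:marked} says that
  $\E_\mu[\one_Z\,\chi_\gamma]>\zeta$.

  Suppose $\gamma\notin I_{\gamma'}$. In the product
  $\chi_\gamma\chi_{\gamma'}$, coordinate $\gamma$ then occurs only in
  the factor $\delta-\one[\omega(\gamma)=*]$, which has mean zero under
  $P$. So $\E_P[\chi_\gamma\chi_{\gamma'}]=0$, and \eqref{eq:good} gives
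  $\E_\mu[\chi_\gamma\chi_{\gamma'}]\le\xi$. At most $2g\ell$ ordered
  pairs of marked messages have $\gamma\in I_{\gamma'}$, and for these
  the expectation is at most $1$. By the Cauchy--Schwarz inequality,
  \[
    (\ell\zeta)^2\le\Bigl(\E_\mu\Bigl[\one_Z\sum_\gamma\chi_\gamma\Bigr]\Bigr)^2
    \le\E_\mu\Bigl[\Bigl(\sum_\gamma\chi_\gamma\Bigr)^2\Bigr]
    \le2g\ell+\xi\ell^2 .
  \]
  Since $\xi=\zeta^2/2$, we get $\ell\le4g/\zeta^2$.
\end{proof}

\begin{lemma}
  \label{lem:drop}
  Let $C$ be a collection of at most $2g$ pieces of a link, and let
  $C^\circ$ consist of those whose message is marked. Then
  $\rho(C^\circ)\le\delta^{-|C|}(\rho(C)+2\zeta)$.
\end{lemma}
\begin{proof}
  Let $\gamma$ be an unmarked message that occurs in $C$, and obtain
  $C'$ from $C$ by removing the one or two pieces with message
  $\gamma$. The removed pieces cover nothing in $Y_\gamma$. As $\gamma$
  is unmarked and $|C'|\le2g-1$,
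  \[
    \rho(C)\ge\mu\bigl((Z\setminus\cov(C'))\cap Y_\gamma\bigr)\ge\delta\rho(C')-\zeta .
  \]
  Since $\delta\le1/2$, it follows that
  $\rho(C')+2\zeta\le\delta^{-1}(\rho(C)+2\zeta)$. At most $|C|$ such
  steps lead from $C$ to $C^\circ$.
\end{proof}

A \emph{plan} specifies, for each link $uv$, a collection $C_{uv}$ of at
most $2g$ pieces with marked messages, and an \emph{owner}, which is
$u$ or $v$. The algorithm computes the marked messages by exhaustive
search. It then does the following for every plan and every block $u$.
\begin{enumerate}
\item Find a smallest collection of at most $g$ label sets of $u$ that
  supplies, on every link at $u$, all planned pieces on the side of
  $u$. If there is no such collection, discard the plan.
\item Take the union of the sets $(X\cap\cU_{uv})\setminus\cov(C_{uv})$
  over the links owned by $u$. If it is non-empty, add it as a patch of
  $u$ of the least possible weight.
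\end{enumerate}
Every plan that is not discarded yields a cover of $X$. The algorithm
returns the cheapest of these covers.

\begin{lemma}
  \label{lem:three}
  The algorithm runs in time polynomial in $m$ and is a
  $3$-approximation.
\end{lemma}
\begin{proof}
  There are at most $r^2$ links, so by Lemma~\ref{lem:list} there are
  $2^{O(g^3r^2)}$ plans. A link has at most $|\Sigma|^{2N/r}$ messages,
  and a block has at most that many labelings. Hence the search for the
  marked messages of a link, and the search in Step 1, each range over
  $|\Sigma|^{O(gN/r)}$ candidates. By $r^2\le N/r$ and \eqref{eq:M},
  both counts are $2^{O(MN/r)}$. This is polynomial in $m$ by
  \eqref{eq:m}.

  Fix an optimum cover of $X$, and let the integer $t_u$ be the total
  weight of its sets that belong to block $u$. We exhibit a plan for
  which each block $u$ pays at most $3t_u$. The owner of a link $uv$ is
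  an end that attains $t=\max\{t_u,t_v\}$. If $t\ge g$, let
  $C_{uv}=\emptyset$. If $t<g$, let $C$ be the collection of pieces that
  the label sets of the optimum cover supply on this link, and let
  $C_{uv}=C^\circ$. Note that $|C|\le2t<2g$.

  Consider Step 1 for a block $u$. If $t_u\ge g$, then no piece is
  planned on any link at $u$. If $t_u<g$, then the label sets of $u$ in
  the optimum cover supply all planned pieces on its side. In both
  cases the step succeeds and costs at most $t_u$.

  Now consider Step 2, and write $t=t_u$. If $t\ge g$, a patch of weight
  $g$ suffices. If $t=0$, the optimum cover has no set at either end of
  a link owned by $u$. These gadgets then contain no element of $X$,
  and no patch is needed. Finally let $1\le t<g$. On a link owned by
  $u$, the optimum covers $Z\setminus\cov(C)$ with patches from the two
  ends, so $\rho(C)\le2\kappa_t$ by \eqref{eq:patch}. By
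  Lemma~\ref{lem:drop} and $\zeta\le\kappa_t$,
  \[
    \rho(C^\circ)\le4\delta^{-2t}\kappa_t\le\Lambda^t\kappa_t=\Lambda^{2t-g}.
  \]
  Also $\rho(C^\circ)\le1=\kappa_g$. So the set formed in Step 2 is a
  patch of weight at most $\min\{2t,g\}$. In every case Step 2 costs at
  most $2t_u$.
\end{proof}

\subsection{Hardness of \psc}
We now take the whole universe $\cU$, with unit profits and target
$k=\lceil(1-2\delta)|\cU|\rceil$.

\begin{lemma}
  \label{lem:gap}
  Suppose all gadgets are good. If the \lc instance has value $1$, then
  $\opt\le2r$. If it has value at most $1/(4g^2)$, then $\opt>gr/8$.
\end{lemma}
\begin{proof}
  Given a labeling that satisfies all edges, take the corresponding
  label set in each of the $2r$ blocks. On each link both ends send the
  same message $\gamma$, so only $Y_\gamma$ is left uncovered. By
  \eqref{eq:good}, $\mu(Y_\gamma)\le\delta+\xi\le2\delta$. So this
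  solution is feasible.

  Now suppose the value is at most $1/(4g^2)$, and consider any
  subcollection of weight at most $gr/8$. Call a block \emph{heavy} if
  its chosen sets have total weight at least $g$, and \emph{light}
  otherwise. There are at most $r/8$ heavy blocks, and together they
  meet at most $N/4$ edges. Say that a link with two light ends
  \emph{agrees} if two chosen label sets, one at each end, send the
  same message on it. In each light block that has a chosen label set,
  pick one of these uniformly and independently, and label the other
  blocks arbitrarily. Each edge of an agreeing link is satisfied with
  probability at least $1/g^2$. Hence the agreeing links contain at
  most $N/4$ edges.

  The links that have two light ends and do not agree thus contain at
  least $N/2$ edges. Their gadgets contain at least half of $\cU$. On
  such a link the chosen label sets supply fewer than $2g$ pieces, and
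  distinct pieces have distinct messages. A vector drawn from $P$
  avoids all these pieces with probability at least
  $2^{-2g}=8\delta$. By \eqref{eq:good}, the label sets leave measure at
  least $8\delta-\xi\ge7\delta$ uncovered. By \eqref{eq:patch}, the
  chosen patches cover measure at most
  $2\kappa_{g-1}=\delta^2/2\le\delta$. So at least a $6\delta$ fraction
  of each of these gadgets is uncovered. In total at least
  $3\delta|\cU|$ elements are uncovered, and the subcollection is not
  feasible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Part (i) is Lemma~\ref{lem:three}. For part (ii), take a 3-CNF formula
  of large size $\nu$, and let $g=\lfloor c_1\sqrt{\log\nu}\rfloor$ for a
  small constant $c_1>0$. Apply Theorem~\ref{thm:mr} with
  $\eps=1/(4g^2)$. Then $N\le\nu^{1+o(1)}$ and
  $\log|\Sigma|\le\poly(\log\nu)$. If one side of the graph has fewer
  than $r$ vertices, we try all labelings of that side and optimize
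  each vertex of the other side separately. This computes the value,
  and so decides the formula, in time $2^{\nu^{1/3+o(1)}}$.

  Otherwise we build the set system with random gadgets. By
  \eqref{eq:M} we can fix $c_1$ so that $M\le\nu^{0.1}$ for large
  $\nu$. The size of the instance, and the time to build it, are then
  \[
    2^{O(MN/r)}\le2^{\nu^{0.1+2/3+o(1)}}\le2^{\nu^{0.8}} .
  \]
  In particular $\log\log m\le\log\nu$, while $m\ge2^M$ tends to infinity
  with $\nu$. For $c=c_1/32$ we get $c\sqrt{\log\log m}\le g/16$.

  By Lemma~\ref{lem:good} the instance belongs to $\cF$ with probability
  at least $0.99$. In that case, by Lemma~\ref{lem:gap}, a
  $c\sqrt{\log\log m}$-approximate solution has weight at most $gr/8$ if
  and only if the formula is satisfiable. Suppose a randomized
  polynomial-time algorithm finds such a solution with probability at
  least $2/3$. We run it on our instance and stop it at its time
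  bound. This decides 3-SAT with bounded error in time
  $2^{O(\nu^{0.8})}$, contradicting the randomized ETH.
\end{proof}

\section{Concluding Remarks}
For constant $\beta\ge3$, the worst-case ratio for \psc over families
closed under deleting elements is $O(\log\log m)$ and, under the
randomized ETH, $\Omega(\sqrt{\log\log m})$. We do not know which bound
is closer to the truth. The family of Section~\ref{sec:lower} is not
closed under deleting sets, since its \setcover algorithm depends on
the patches. It therefore remains possible that closure under both
kinds of deletion gives ratio $O(\beta)$ from an arbitrary
$\beta$-approximation. Our reduction uses randomness only to draw the
sample $X$. Can it be made deterministic? It would also be interesting
to remove the LP hypothesis from the results on several covering
constraints in \cite{CIQVZ,BCK}.

\end{document}
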